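\documentclass[aps,pre,twocolumn]{revtex4}

\usepackage{amsmath,amssymb}

\begin{document}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Information content of the phase of diffuse waves}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how much information is contained in the phase $\phi$ alone, or in the
amplitude $A$ alone, of a diffuse wave field measured by a long linear array of
receivers with spacing $a$. The field is taken to be circular Gaussian with
correlation function $\sin(kr)/kr$, which corresponds to $k\ell=\infty$, where
$k$ is the wave number and $\ell$ the mean free path. We prove that the
differential entropy rates of $\phi$ and of $A$ are finite if and only if
$ka\geq\pi/2$, whereas the threshold for the complex field is $\pi$. At
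$ka=\pi/2$ the phases determine the field along the array, and we obtain their
entropy rate exactly, in terms of one explicit integral: it is $1.195$ bits per
receiver. The entropy rate of $\ln A$ is smaller by exactly the entropy of the
phase retrieval ambiguity, which is at least $0.879$ bit and strictly less than
one bit per half wavelength. At the same spacing, in the limit of large signal to
noise ratio, receivers that record only the phase lose $1.269$ bits of
information about the field each, and those that record only the amplitude lose
between $1.70$ and $1.77$ bits. These numbers also bound the loss of mutual
information in a communication channel between two such arrays, for signals of
fixed radiated power.
\end{abstract}

\pacs{42.25.Dd, 89.70.+c}

\maketitle

\section{Introduction}
\label{intro}

A coherent wave that has been scattered many times forms a speckle pattern.
Far from the source and for $k\ell\gg1$, this pattern is well described by a
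complex Gaussian field with a universal correlation function \cite{shapiro86}.
The correlations affect both the capacity of a communication channel in the
medium \cite{mous00} and the amount of information in the pattern itself.
Skipetrov \cite{skip03} measured the latter by the differential entropy rate of
the field along a linear array with spacing $a$. For $k\ell=\infty$ he found a
finite rate at $ka\geq\pi$ and $-\infty$ at smaller spacings.

A footnote of Ref.\ \onlinecite{skip03} recalls that this calculation supposes
a measurement of both the amplitude $A$ and the phase $\phi$. Yet a photodetector
records only $A$, and a receiver with a hard limiter only $\phi$. What is the
information content of each of them? At $ka=\pi$ the samples are independent and
the question reduces to that for one receiver, whose answer is known
\cite{blachman53,goebel11}: to leading order, each variable carries half of the
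information. For correlated samples, $\phi$ and $A$ are non-Gaussian processes
with long memory. Szeg\H{o}'s theorem does not give their entropy, and for
processes of this kind one generally has to rely on bounds or on numerical
work \cite{skoric07,tamir22,magland26}.

The algebraic side of the question is classical. A generic polynomial is
determined, up to a positive factor, by its phase on the unit circle
\cite{hayes80}, while its modulus leaves each zero free to be reflected in the
circle \cite{walther63}. By counting these reflections, Mecozzi and Shtaif
\cite{mecozzi18} and Tasbihi and Kschischang \cite{tasbihi20} showed that
square-law detection loses at most one bit per complex degree of freedom, for a
signal and a noise confined to the same band or time interval. These results
are the closest to ours. They give neither the entropy of the measured data nor
the probabilities of the reflections, and we know of no calculation of the
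entropy rate of the phase of a correlated speckle pattern.

The purpose of this paper is to show that this rate can be found exactly at the
spacing of a quarter wavelength, which turns out to be critical for both $\phi$
and $A$. The amplitude is treated along the way. Here a special property of
diffuse waves in three dimensions is essential: their spectrum along a line is
flat.

In Sec.\ \ref{content} we state the results on the entropy and derive them from
a periodic model. Section \ref{transfer} deals with noisy receivers, with a large
but finite mean free path, and with the channel between two arrays. Our
conclusions are collected in Sec.\ \ref{concl}. Appendix \ref{appA} justifies the
passage from the periodic model to the infinite array, and Appendix \ref{appB}
shows that the phases determine the field.

\section{Information content of the phase and of the amplitude}
\label{content}

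\subsection{Definitions and results}

We adopt the model of Ref.\ \onlinecite{skip03}. The normalized signals
$y_\alpha=A_\alpha e^{i\phi_\alpha}$, $\alpha=1,\ldots,n$, form a circular complex
Gaussian vector $\vec y$ with covariance
\begin{equation}
K_{\alpha\beta}=\frac{\sin kr}{kr}\,e^{-r/2\ell},\qquad r=|\alpha-\beta|a .
\label{cov}
\end{equation}
Except in Sec.\ \ref{finite}, we set $k\ell=\infty$. For $ka\leq\pi$ the spectral
density is then $\pi/ka$ on a fraction $ka/\pi$ of the frequencies and zero on the
rest. Letting $X$ stand for $\phi$ or for $\ln A$, we study
\begin{equation}
{\cal H}_X=\lim_{n\to\infty}\frac1n\,h(X_1,\ldots,X_n),
\end{equation}
where $h$ is the differential entropy. The limit exists in $[-\infty,\infty)$ by
subadditivity. Formulas are in nats. We write $\av{\cdots}$ for the average,
$I(\cdot\,;\cdot)$ for the mutual information, $h_2$ for the binary entropy
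function, $\gamma$ for Euler's constant, and $c$ for various absolute constants.
Note that $\av{\ln A_\alpha}=-\gamma/2$.

We will prove the following three statements.

(i) \textit{Both ${\cal H}_\phi$ and ${\cal H}_{\ln A}$ equal $-\infty$ for
$ka<\pi/2$, are finite for $ka\geq\pi/2$, and are continuous from the right at
$ka=\pi/2$.}

(ii) \textit{At $ka=\pi/2$ the entropy rate of the phase is
${\cal H}_\phi={\cal H}_0$, where}
\begin{align}
{\cal H}_0&=\gamma+\frac{3-B}{4}-\frac{\ln2}{2}\simeq0.8280,
\label{main}\\
B&=\int_0^\infty\frac{(t\coth t-1)^2}{\sinh^2t-t^2}\,\mathrm dt\simeq0.6104 .
\label{B}
\end{align}

(iii) \textit{At $ka=\pi/2$,}
\begin{equation}
{\cal H}_{\ln A}={\cal H}_\phi-\frac s2,\qquad \Phi(B)\leq s<\ln2,
\label{amp}
\end{equation}
\textit{where $s$ is the entropy per zero of the reflections left undetermined by
the amplitudes, defined in Eq.\ (\ref{sdef}) below, and}
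\begin{equation}
\Phi(x)=\frac12+\sum_{j=1}^\infty\frac{x^j}{(2j-1)\,2j\,(2j+1)} .
\label{Phi}
\end{equation}

Decimal values come from a numerical evaluation of Eq.\ (\ref{B}). In bits,
${\cal H}_\phi\simeq1.195$, to be compared with $\log_2 2\pi\simeq2.651$ for
independent phases, and $\Phi(B)\simeq0.879$. The intensity $A^2$ has entropy rate
${\cal H}_{\ln A}+\ln2-\gamma$, which therefore lies between $0.86$ and $0.93$ bit.

We repeatedly use the fact that relative entropy, and hence mutual information,
is lower semicontinuous under convergence in distribution \cite{posner75}. This
applies to the redundancy $D(\vec X)=\sum_\alpha h(X_\alpha)-h(\vec X)$, which is
also nonnegative and superadditive. Suppose that stationary arrays
$\vec X^{(j)}$ of lengths $n_j\to\infty$ have a common one-site distribution and
converge in distribution, block by block, to a process $X$. Cutting them into
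blocks of length $n$, and letting first $j$ and then $n$ tend to infinity, we get
\begin{equation}
{\cal H}_X\geq\limsup_{j\to\infty}h(\vec X^{(j)})/n_j .
\label{usc}
\end{equation}
The same holds for infinite arrays, with their entropy rates on the right. The
opposite inequality is false in general, so that a periodic model is not by
itself enough to prove Eq.\ (\ref{main}).

\subsection{Entropy in the periodic model}
\label{periodic}

Let $d\geq1$, $m=d+1$ and $M=2d+1$. Consider $p(z)=\sum_{j=0}^dp_jz^j$ with
independent circular Gaussian coefficients of variance $1/m$, and put
\begin{equation}
F(w)=e^{-dw/m}\,p(e^{2w/m}).
\end{equation}
Then $\langle F(w)\overline{F(w')}\rangle=\exp L(w+\bar w')$, where
\begin{equation}
e^{L(t)}=\frac1m\sum_{j=0}^de^{(2j-d)t/m}=\frac{\sinh t}{m\sinh(t/m)} .
\label{L}
\end{equation}
As $d\to\infty$, the stationary field $F(ix)$ converges to the diffuse field, with
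$x$ the distance in units of $1/k$. We measure $y_\alpha=F(ix_\alpha)$ at $M$
positions, corresponding to distinct points $\zeta_\alpha=e^{2ix_\alpha/m}$ of the
unit circle, and set $V=\prod_{\alpha<\beta}|\zeta_\alpha-\zeta_\beta|$. For equally
spaced points $V=M^{M/2}$ and $ka=\pi m/M\to\pi/2$.

Polynomials are given the Euclidean norm of their coefficients. Let $z_i$ be the
zeros of $p$, let $p^\#(z)=z^d\,\overline{p(1/\bar z)}$, and let $R$ be the
resultant of $p$ and $p^\#$, so that
\begin{equation}
|R|=|p_d|^d\prod_i|p^\#(z_i)|=|p_d|^{2d}\prod_{i,j}|1-z_i\bar z_j| .
\label{R}
\end{equation}
Almost surely the zeros are simple and $R\neq0$. A small variation $q$ of $p$ changes
$\ln A_\alpha$ and $\phi_\alpha$ by the real and imaginary parts of
$(\bar pq)(\zeta_\alpha)/A_\alpha^2$. The two derivatives differ by the rotation
$q\to iq$ and have the same singular values. (The same observation underlies
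the comparison of amoebas and coamoebas \cite{mikhalkin14}.) We claim that the
product of their $M$ singular values is
\begin{equation}
J=2^{-d}\,V\,\|p\|\,|R|\prod_\alpha A_\alpha^{-2}.
\label{J}
\end{equation}

Indeed, $q\mapsto\Real(\bar pq)$ takes values in the real trigonometric
polynomials of degree at most $d$, on which evaluation at the $\zeta_\alpha$ has
determinant $V$ in absolute value. By means of the isometry
$q\mapsto(q,q^\#)/\sqrt2$, the complexification of this map is identified with
${\sf S}/\sqrt2$, where
\begin{equation}
{\sf S}(q_1,q_2)=q_1p^\#+q_2p,\qquad \deg q_1,\deg q_2\leq d .
\label{syl}
\end{equation}
The signed maximal minors of the $M\times(M+1)$ matrix ${\sf S}$ form a vector in
its kernel, and hence a multiple of $(p,-p^\#)$. Deleting the column of the leading
coefficient of $q_1$ leaves the minor $\pm p_dR$, so the multiple has modulus $|R|$.
By the Cauchy--Binet formula the singular values of ${\sf S}$ have product
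$\sqrt2\,\|p\||R|$, which proves Eq.\ (\ref{J}).

If $p$ and $q$ have the same phases, then $\Imag(\bar pq)$ has $M$ zeros on the
circle and vanishes identically. Thus $qp^\#=q^\#p$, and since $p$ and $p^\#$ are
coprime, $q$ is a positive multiple of $p$. The phases are therefore a one-to-one
function of $p/\|p\|$, which is uniform on a sphere of area $2\pi^m/d!$. As $J$ is
homogeneous of degree $-M$ and $\av{\ln\|p\|}=O(1/d)$,
\begin{equation}
h(\vec\phi)=d\ln(\pi e/d)+\av{\ln J}+O(\ln d).
\label{hJ}
\end{equation}
For equally spaced points this gives
\begin{equation}
h(\vec\phi)=d\ln(\pi e)+2d\gamma+\av{\ln|R|}+O(\ln d).
\label{hR}
\end{equation}

The amplitudes determine $|p|^2$ on the whole circle, and thus the $d$ pairs
$\{z_i,1/\bar z_i\}$. What remains unknown is a global phase and the signs
$\sigma_i=\pm1$ that say which member of each pair is a zero. The polynomials with
given amplitudes form $2^d$ circles of length $2\pi\|p\|$. Because the spectrum is
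flat, the Gaussian density $P(p)$ is the same on all of them. By the coarea formula
the density of $\ln\vec A$ is $2\pi\|p\|P(p)\sum_{\vec\sigma}J^{-1}$, and
\begin{equation}
\mathrm{Prob}(\vec\sigma|\vec A)\propto1/|R| .
\label{gibbs}
\end{equation}
Taking logarithms, averaging, and using $h(p)=m\ln(\pi e/m)$, we find
\begin{equation}
h(\ln\vec A)=h(\vec\phi)-H(\vec\sigma|\vec A)+O(\ln d),
\label{hA}
\end{equation}
where the discrete entropy $H(\vec\sigma|\vec A)$ does not depend on the
$\zeta_\alpha$. We define
\begin{equation}
s=\lim_{d\to\infty}s_d,\qquad s_d=H(\vec\sigma|\vec A)/d .
\label{sdef}
\end{equation}
The existence of this limit is proved in Sec.\ \ref{infinite}. There is
asymptotically one zero per half wavelength.

\subsection{Average of the resultant}

We average over the zeros with the Kac--Rice formula \cite{azais09}, as has been
done for discriminants of random polynomials \cite{abs11,michelen25}. Write
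$z=e^{2w/m}$ and $t=2\Real w$. Reflection in the circle becomes $w\to-\bar w$.
Equation (\ref{L}) shows that, conditionally on $F(w)=0$,
\begin{align}
F'(w)&=(e^LL'')^{1/2}\,\xi,\nonumber\\
F(-\bar w)&=(e^L-e^{-L})^{1/2}\,\eta,
\label{cond}
\end{align}
where $L=L(t)$ and $\xi,\eta$ are standard complex Gaussian variables. The
conditional covariance of $F'(w)$ and $F(-\bar w)$ is $-L'$, so the correlation
coefficient of $\xi$ and $\eta$ has modulus $\varrho$ given by
\begin{equation}
\varrho^2=\frac{L'^2}{L''\,(e^{2L}-1)} .
\end{equation}
The density of the zeros $w_i$ is $L''/\pi$, and $\Imag w$ has period $\pi m$. For a
nonnegative or integrable weight $W$ that is invariant under rotations of the
circle, we therefore have
\begin{equation}
\Big\langle\sum_iW(w_i,F)\Big\rangle
=\frac m2\int_{-\infty}^\infty L''\av{|\xi|^2W}_t\mathrm dt,
\label{KR}
\end{equation}
where $\av{\cdots}_t$ is the conditional average. The function $L$ is even, and
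for $t>0$ Eq.\ (\ref{L}) yields
\begin{gather}
L''=\frac{1-e^{-2L}}{m^2\sinh^2(t/m)},\qquad 0\leq L'\leq\min(1,t),
\label{L2}\\
1-e^{-2L}\leq\min(1,t^2),\qquad e^{2L}-1\geq t^2/4 .
\label{L3}
\end{gather}

Since $|p^\#(z)|=|z|^{d/2}|F(-\bar w)|$, Eq.\ (\ref{R}) becomes
\begin{equation}
\ln|R|=\frac d2\ln|p_0p_d|+\sum_i\ln|F(-\bar w_i)| .
\end{equation}
The first term has average $-d(\gamma+\ln m)/2$. Using
$\av{|\xi|^2\ln|\eta|^2}=\varrho^2-\gamma$, the average of the second is
\begin{equation}
\frac m2\int_0^\infty L''\left[L+\ln(1-e^{-2L})+\varrho^2-\gamma\right]\mathrm dt .
\label{four}
\end{equation}
Put $u=d/m-L'$, so that $\int_0^\infty u\,\mathrm dt=\ln m$, and
\begin{equation}
U_m=\int_0^\infty u^2\,\mathrm dt,\qquad
B_m=\int_0^\infty\frac{L'^2\,\mathrm dt}{e^{2L}-1} .
\end{equation}
After integrating the first two by parts, we find that the four integrals in
Eq.\ (\ref{four}) are $(d/m)\ln m-U_m$, $-2B_m$, $B_m$ and $-\gamma d/m$. Hence,
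for every $d$,
\begin{equation}
\av{\ln|R|}=-d\gamma-\frac m2\,(U_m+B_m).
\label{exact}
\end{equation}
As a check, take $d=1$. Then $U_2=\ln2-1/2$ and $B_2=1/2$, and $-\gamma-\ln2$ is
indeed the average of $\ln\big||p_0|^2-|p_1|^2\big|$.

We have $0\leq u\leq1-\coth t+1/t$. This and Eqs.\ (\ref{L2}) and (\ref{L3}) allow
us to use dominated convergence, which gives $B_m\to B$ and
\begin{align}
U_m&\to2\int_0^\infty\Big(\frac1x-\frac1{e^x-1}\Big)^2\mathrm dx\nonumber\\
&=2\ln2\pi-2\gamma-1 .
\end{align}
The last integral is classical. With an extra factor $x^\nu$ it equals
$\Gamma(1+\nu)[(1-2/\nu)\zeta(\nu)-\zeta(1+\nu)]$, where $\zeta$ is the Riemann
function, and one lets $\nu\to0$. Substituting in Eq.\ (\ref{hR}), we obtain for
equally spaced points
\begin{equation}
\lim_{d\to\infty}h(\vec\phi)/M={\cal H}_0 .
\label{ring}
\end{equation}

\subsection{Entropy of the reflections}
\label{flips}

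Reflecting the zero $z_i$ multiplies $p$ by $(1-\bar z_iz)/(z-z_i)$. By
Eqs.\ (\ref{R}) and (\ref{gibbs}), it multiplies the probability of $\vec\sigma$ by
\begin{equation}
\prod_{j\neq i}\left|\frac{1-z_i\bar z_j}{z_i-z_j}\right|^2
=\left|\frac{p^\#(z_i)}{(1-|z_i|^2)\,p'(z_i)}\right|^2
=\frac{|\eta|^2}{|\xi|^2} .
\end{equation}
The last equality follows from Eqs.\ (\ref{cond}) and (\ref{L2}), because at a zero
$|(1-|z|^2)p'(z)|=|z|^{d/2}m\sinh(|t|/m)|F'(w)|$. Conditioning reduces entropy,
so $H(\vec\sigma|\vec A)$ is at least the sum of the entropies of the $\sigma_i$
given $\vec A$ and all the other signs. Equation (\ref{KR}) then gives
\begin{equation}
s_d\geq\frac md\int_0^\infty L''
\av{|\xi|^2\ln\frac{|\xi|^2+|\eta|^2}{|\xi|^2}}_t\mathrm dt .
\end{equation}
By symmetry the inner average is $\av{T\ln T}/2-1+\gamma$, where
$T=|\xi|^2+|\eta|^2$ has density
$[e^{-T/(1+\varrho)}-e^{-T/(1-\varrho)}]/2\varrho$. It equals
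\begin{equation}
\frac{(1+\varrho)^2\ln(1+\varrho)-(1-\varrho)^2\ln(1-\varrho)}{4\varrho}
=\Phi(\varrho^2).
\end{equation}
The function $\Phi$ is convex and $(m/d)L''\mathrm dt$ is a probability measure on
$t>0$. Jensen's inequality gives $s_d\geq\Phi(mB_m/d)$, which tends to $\Phi(B)$.

The strict upper bound is due to the repulsion of zeros. As $d\to\infty$, $F$
converges in distribution, locally uniformly, to a Gaussian entire function whose
values and derivatives at distinct points are linearly independent. For such a
function, Theorem 1.1 of Ref.\ \onlinecite{nazarov12} states that on a compact set
each correlation function of the zeros lies between two positive multiples of
$\prod_{i<j}|w_i-w_j|^2$. Take the two discs of radius $r$ about $w=\pm1$, and let
${\cal E}$ be the event that together they contain exactly two zeros. By the bounds
on the two- and three-point functions, ${\cal E}$ occurs with one zero in each disc
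with probability of order $r^4$, and with both in one disc with probability
$O(r^6)$. We can thus fix $r$ so that, for all large $d$,
$\mathrm{Prob}({\cal E})\geq c>0$ and the two signs agree with conditional
probability less than $1/4$. There are $m$ disjoint translates of this pair of
discs, and the amplitudes tell us in which of them ${\cal E}$ occurs. Therefore
$s_d\leq\ln2-c\,[\ln2-h_2(1/4)]$.

\subsection{Entropy of the infinite array}
\label{infinite}

At $ka=\pi/2$, Eqs.\ (\ref{usc}), (\ref{hA}) and (\ref{ring}) give
\begin{equation}
{\cal H}_\phi\geq{\cal H}_0,\qquad
{\cal H}_{\ln A}\geq{\cal H}_0-\tfrac12\liminf s_d .
\end{equation}
In Appendix \ref{appA} we prove that
\begin{equation}
{\cal H}_\phi\leq{\cal H}_0,\qquad
{\cal H}_{\ln A}\leq{\cal H}_0-\tfrac12\limsup s_d .
\label{upper}
\end{equation}
The limit (\ref{sdef}) therefore exists, and statements (ii) and (iii) follow. The
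same Appendix shows that both rates are $-\infty$ for $ka<\pi/2$.

Now let $ka>\pi/2$ and $\theta=\pi/2ka$. In the periodic model we take $n$ equally
spaced points with $n/M\to\theta$, so that their spacing tends to $ka$, and add a
second set of $M-n$ equally spaced points. The average of $\ln|\zeta-\zeta'|$ over
the circle is zero. For some rotation of the second set we thus have
\begin{equation}
\ln V\geq\frac M2\left[\ln M-h_2(n/M)\right].
\end{equation}
The entropies (\ref{hJ}) and (\ref{hA}) depend on the points only through the term
$\ln V$, and discarding the second set cannot increase the redundancy. By
Eq.\ (\ref{usc}), the redundancy per receiver ${\cal D}_X=h(X_1)-{\cal H}_X$ obeys
\begin{equation}
\theta\,{\cal D}_X(ka)\leq{\cal D}_X(\pi/2)+\tfrac12h_2(\theta).
\end{equation}
It is therefore finite, and its upper limit as $ka\downarrow\pi/2$ is at most
${\cal D}_X(\pi/2)$. Its lower limit is at least ${\cal D}_X(\pi/2)$, again by
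Eq.\ (\ref{usc}). This completes the proof of (i).

\section{Information transfer to phase and amplitude receivers}
\label{transfer}

\subsection{Loss at large signal to noise ratio}

We now add independent noise at each receiver:
\begin{equation}
\vec y'=\vec y+\epsilon\vec g,\qquad \epsilon^{-2}=S/N,
\label{noise}
\end{equation}
where the $g_\alpha$ are standard complex Gaussian variables. Unlike in
Ref.\ \onlinecite{mecozzi18}, the noise is not filtered to the band of the signal
before detection. The receivers keep only $\phi'_\alpha=\arg y'_\alpha$ or only
$A'_\alpha=|y'_\alpha|$, and we call their record $\vec X'$. Let ${\cal I}$ and
${\cal I}_X$ be the limits of $I(\vec y;\vec y')/n$ and $I(\vec y;\vec X')/n$. The
loss per receiver is $\Delta_X={\cal I}-{\cal I}_X$. Unlike a differential entropy,
it does not depend on whether $A$, $A^2$ or $\ln A$ is recorded.

(iv) \textit{At $ka=\pi/2$ and as $S/N\to\infty$,}
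\begin{align}
\Delta_\phi&\to\Delta_0=\frac{\ln4\pi-\gamma}{2}-\frac{1-B}{4}\simeq0.8795,
\nonumber\\
\Delta_A&\to\Delta_0+s/2 .
\label{loss}
\end{align}
\textit{At any fixed $ka>\pi/2$ both losses tend to infinity.}

Since the noises are independent, ${\cal I}_X={\cal H}_{X'}-h(X'_1|y_1)$. For one
receiver it is known \cite{goebel11} that
\begin{align}
h(A'_1|y_1)&=\tfrac12\ln(\pi e\epsilon^2)+o(1),\nonumber\\
h(\phi'_1|y_1)&=\tfrac12\ln(\pi e\epsilon^2)+\gamma/2+o(1).
\label{single}
\end{align}
To see this, let $\vartheta_\alpha=\arg(y'_\alpha/y_\alpha)$. Given $y_1$, the densities
of $(A'_1-A_1)/\epsilon$ and $A_1\vartheta_1/\epsilon$ tend to the Gaussian density of
variance $1/2$. They are at most $c(1+\epsilon/A_1)$ and have bounded second
moments, so their entropies converge, and the convergence is dominated in $y_1$.
It follows that ${\cal I}_X\leq\frac12\ln(S/N)+O(1)$ at any spacing. By
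Szeg\H{o}'s theorem ${\cal I}=\min(1,ka/\pi)\ln(S/N)+O(1)$, which proves the last
assertion of (iv).

At $ka=\pi/2$ we have ${\cal I}=\frac12\ln(1+2/\epsilon^2)$, so Eq.\ (\ref{loss}) is
equivalent to
\begin{equation}
{\cal I}_X={\cal H}_X-\tfrac12\ln(\pi e\epsilon^2)-\gamma/2+o(1)
\label{IX}
\end{equation}
for $X=\phi$ and $X=\ln A$. The upper bound follows from Eq.\ (\ref{single}) and from
Eq.\ (\ref{usc}) applied to $\vec y'/\sqrt{1+\epsilon^2}$. For the lower bound we use
\begin{equation}
I(\vec y;\vec X')\geq I(\vec X;\vec X')\geq h(\vec X)-\sum_\alpha h(X_\alpha|\vec X').
\end{equation}
For the amplitude it suffices to note that
$\av{(A'_1-A_1)^2}/\epsilon^2\to1/2$ and to use the Gaussian bound on entropy.

For the phase, the size of the error $\vartheta_\alpha$ depends on the amplitude, which
is not measured. As $\epsilon\to0$, $\vartheta_\alpha/\epsilon$ tends to
$v=\Imag(g_\alpha/y_\alpha)$ and is dominated by the integrable variable
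$\pi|g_\alpha|/A_\alpha$. Semicontinuity of the relative entropy with respect to a
Laplace distribution gives $\limsup h(\vartheta_\alpha/\epsilon)\leq h(v)$. Let ${\cal B}$ be a
finite window around $\alpha$. Semicontinuity of the mutual information then gives
\begin{equation}
\limsup_{\epsilon\to0}\left[h(\phi_\alpha|\vec\phi'_{\cal B})-\ln\epsilon\right]
\leq h(v|\vec\phi_{\cal B}).
\end{equation}
We show in Appendix \ref{appB} that the phases on the infinite array determine the
field. As the window grows, the right-hand side therefore decreases to
$h(v|\vec y)=\frac12\ln(\pi e)+\gamma/2$. This proves Eq.\ (\ref{IX}).

\subsection{Loss at large but finite $k\ell$}
\label{finite}

At fixed $S/N$ and $ka$, the losses calculated from Eq.\ (\ref{cov}) tend, as
$k\ell\to\infty$, to their values at $k\ell=\infty$. Indeed, ${\cal I}_X$ is upper
semicontinuous by Eq.\ (\ref{usc}). The difference
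$I(\vec y;\vec y')-I(\vec y;\vec X')=I(\vec y;\vec y'|\vec X')$ is upper semicontinuous
for each $n$, and it is subadditive because the noises are independent. Thus
$\Delta_X$, which is its infimum per receiver, is upper semicontinuous as well. The
sum ${\cal I}_X+\Delta_X={\cal I}$ is continuous by Szeg\H{o}'s theorem, since the
spectral densities converge in $L^1$. Each term must therefore be continuous.
Statement (iv) consequently also holds when the limits are taken in the order
$n\to\infty$, $k\ell\to\infty$, $S/N\to\infty$.

\subsection{Communication between two arrays}

In the channel of Refs.\ \onlinecite{mous00} and \onlinecite{skip03}, an emitted
vector $\vec x$ produces the field $G\vec x$. The Gaussian Green matrix $G$ is
independent of $\vec x$, is known at the receivers, and satisfies
$\av{G_{\alpha i}\bar G_{\beta j}}\propto K_{\alpha\beta}K_{ij}$. Consider any ensemble
of signals with a fixed value of the radiated power $\vec x^+K\vec x$. After
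normalization, $\vec y=G\vec x$ is then exactly the speckle field (\ref{cov}), and $S$ in
Eq.\ (\ref{noise}) is the average received power. The chain rule gives
\begin{align}
&I(\vec x;\vec y'|G)-I(\vec x;\vec X'|G)=I(\vec x;\vec y'|\vec X',G)\nonumber\\
&\qquad\leq I(\vec x,G;\vec y'|\vec X')=I(\vec y;\vec y'|\vec X').
\end{align}
For $n\to\infty$, discarding the amplitudes or the phases thus reduces the
transferred information per receiver by at most $\Delta_\phi$ or $\Delta_A$,
respectively. The bound is uniform over such ensembles, so it also applies to the
average capacity under this power constraint.

\section{Conclusion}
\label{concl}

For a Gaussian diffuse field with $k\ell=\infty$, the critical spacing of a linear
array is half a wavelength for the complex signal, but a quarter of a wavelength for
its phase or its amplitude. At this spacing the entropy rate of the phase is given
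exactly by Eq.\ (\ref{main}). Either variable then carries all the information about
the field, up to an amount per receiver that stays bounded as $S/N\to\infty$. The
phase is the more informative of the two, by at least $0.879$ bit and by less than
one bit per half wavelength.

We have not found a closed form for $s$, which by Eq.\ (\ref{gibbs}) is the entropy
of a disordered Ising model with long-range couplings. Nor have we evaluated the
entropy rates at general $ka>\pi/2$ or at finite $k\ell$. For the channel between
two arrays our result is an upper bound on the loss, and we do not claim that it is
attained.

\appendix

\section{Upper bounds on the entropy rates}
\label{appA}

\subsection{Reduction to a determinant}

We use the noisy field (\ref{noise}), with $\epsilon<1/2$, as an auxiliary variable:
\begin{equation}
h(\vec X)=I(\vec X;\vec y')+h(\vec X|\vec y').
\label{split}
\end{equation}
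Write $\vec y=\hat{\vec y}+\vec f$, where $\hat{\vec y}$ is the conditional mean given
$\vec y'$. The error $\vec f$ is independent of $\vec y'$ and has covariance
$E=\epsilon^2K(K+\epsilon^2)^{-1}\leq\epsilon^2$. Put
$Z_\alpha=A_\alpha-|\hat y_\alpha|$ for $X=\ln A$, and
$Z_\alpha=|\hat y_\alpha|\arg(y_\alpha/\hat y_\alpha)$ for $X=\phi$. In both cases
$|Z_\alpha|\leq\pi|f_\alpha|$ and
\begin{equation}
h(\vec X|\vec y')=h(\vec Z|\vec y')+n\gamma/2+O(n\epsilon^2).
\end{equation}
In particular $h(\vec X|\vec y')\leq n(\ln\epsilon+c)$. For $ka\leq\pi$ we also have
\begin{equation}
\frac{I(\vec X;\vec y')}{n}\leq\frac{I(\vec y;\vec y')}{n}
\to\frac{ka}{\pi}\ln\Big(1+\frac{\pi}{ka\,\epsilon^2}\Big).
\label{szego}
\end{equation}
Letting $\epsilon\to0$ shows that ${\cal H}_X=-\infty$ for $ka<\pi/2$.

From now on $ka=\pi/2$. We introduce the real matrix
\begin{equation}
\Sigma_{\alpha\beta}=K_{\alpha\beta}\cos(\phi_\alpha-\phi_\beta).
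\end{equation}
It equals $\Real({\sf U}^+K{\sf U})$ with ${\sf U}=\mathrm{diag}(e^{i\phi_\alpha})$, so
$0\leq\Sigma\leq2$. Let $\hat{\sf U}$ be formed in the same way from the phases of
$\hat{\vec y}$. Then $Z_\alpha$ is the real or imaginary part of
$(\hat{\sf U}^+\vec f)_\alpha$, plus a remainder bounded by
$c|f_\alpha|^{3/2}|\hat y_\alpha|^{-1/2}$, whose mean square is $O(\epsilon^3)$. Given
$\vec y'$, the linear part has covariance $\frac12\Real(\hat{\sf U}^+E\hat{\sf U})$.

In the trace norm, $\langle\|\hat{\sf U}-{\sf U}\|_1\rangle=O(n\epsilon)$. Moreover
$\|E/\epsilon^2-K/2\|_1\leq n\epsilon^2+o(n)$, because the limiting spectrum of $K$
consists of $0$ and $2$. If $\epsilon^2C/4$ denotes the matrix of second moments of
$\vec Z$ given $\vec y'$, these estimates and the Cauchy--Schwarz inequality give
\begin{equation}
\av{\|C-\Sigma\|_1}\leq cn\epsilon^{1/2}+o(n).
\end{equation}
For any $\delta>0$, concavity of $\ln\det$ implies
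$\ln\det C\leq\ln\det(\Sigma+\delta)+\|C-\Sigma\|_1/\delta$. The Gaussian bound on
$h(\vec Z|\vec y')$ now yields
\begin{align}
\limsup_{n\to\infty}\frac{h(\vec X|\vec y')}{n}\leq{}&
\frac12\Big[\ln\frac{\pi e\epsilon^2}{2}+\gamma+\Lambda(\delta)\Big]\nonumber\\
&+c\,\epsilon^{1/2}/\delta
\label{condh}
\end{align}
for $\delta<1$, where $\Lambda(\delta)=\lim\av{\ln\det(\Sigma+\delta)}/n$.

This limit exists, and it is the same for the infinite array and for the equally
spaced periodic model, in which $K$ is $M/m$ times a projection. To see this, delete
the entries of $\Sigma$ with $|\alpha-\beta|>b$. The averaged spectral moments of the
resulting bounded band matrices depend on finitely many phases, and so have the same
limits in the two models. In both models $\Tr K^2$ per receiver tends to $2$. The
squared Hilbert--Schmidt norm per receiver of the deleted part is thus asymptotically
at most $2-\sum_{|j|\leq b}K_{0j}^2$, which vanishes as $b\to\infty$. The
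Hoffman--Wielandt inequality completes the argument.

Combining Eqs.\ (\ref{split}), (\ref{szego}) and (\ref{condh}) and letting
$\epsilon\to0$, we find
\begin{equation}
{\cal H}_\phi\leq\tfrac12\left[\ln(\pi e)+\gamma+\Lambda(\delta)\right].
\label{Hdelta}
\end{equation}
On the other hand, in the periodic model the gradients of the $\ln A_\alpha$ with
respect to $p$ have Gram matrix $m\Sigma_{\alpha\beta}/A_\alpha A_\beta$. Hence
$J^2=\det(m\Sigma)\prod_\alpha A_\alpha^{-2}$, and Eqs.\ (\ref{hJ}) and (\ref{ring}) give
\begin{equation}
{\cal H}_0=\frac12\Big[\ln(\pi e)+\gamma+
\lim_{d\to\infty}\frac{\av{\ln\det\Sigma}}{M}\Big].
\label{H0det}
\end{equation}
As in the theory of non-Hermitian random matrices \cite{bordenave12}, what remains is
to control the small eigenvalues. We show next that, in the periodic model,
\begin{equation}
\langle\Tr\Sigma^{-1/8}\rangle\leq cM .
\label{neg}
\end{equation}
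Since $\ln(1+\delta/x)\leq8(\delta/x)^{1/8}$, the right-hand side of
Eq.\ (\ref{Hdelta}) is then at most ${\cal H}_0+c\delta^{1/8}$. This proves the first
inequality in Eq.\ (\ref{upper}).

\subsection{Small eigenvalues}

By Sec.\ \ref{periodic}, the eigenvalues of the matrix
$A_\alpha\Sigma_{\alpha\beta}A_\beta$ are $(M/2m)\mu_j^2$, where $\mu_j$ are the singular
values of ${\sf S}$. H\"older's inequality for Schatten classes gives
\begin{equation}
(\Tr\Sigma^{-1/8})^2\leq c\sum_j\mu_j^{-1/2}\sum_\alpha A_\alpha^{1/2}.
\end{equation}
It is therefore enough to prove $\langle\sum_j\mu_j^{-1/2}\rangle\leq cM$.

For a polynomial $Q$ of degree at most $2d$, partial fractions of $Q/(pp^\#)$ solve
${\sf S}(q_1,q_2)=Q$ with
\begin{equation}
q_1=\frac{Q_{2d}}{p_d\bar p_0}\,p+
\sum_i\frac{Q(z_i)}{p'(z_i)p^\#(z_i)}\,\frac{p(z)}{z-z_i}.
\label{inverse}
\end{equation}
Here $Q_{2d}$ is the coefficient of $z^{2d}$, and $q_2$ is given by the sum alone, with
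$p$ and $p^\#$ exchanged. This right inverse of ${\sf S}$ is a sum of $M$ operators of
rank one, and its singular values are at least the corresponding $1/\mu_j$. The sum of
the square roots of the singular values is a subadditive function of a matrix
\cite{mccarthy67}. Thus $\sum_j\mu_j^{-1/2}$ is at most the sum of the square roots of
the norms of these $M$ operators.

The first operator has norm $\|p\|/|p_0p_d|$ and contributes $O(m^{1/2})$ on average.
The two sums have equal average contributions, since $p^\#$ is distributed as $p$. The
$i$th term in Eq.\ (\ref{inverse}) has norm
\begin{equation}
\nu_i=\frac{\big(\sum_{j=0}^{2d}|z_i|^{2j}\big)^{1/2}\,\|p/(z-z_i)\|}
{|p'(z_i)\,p^\#(z_i)|} .
\end{equation}
Put $\tau=|t|/m$ and $\chi^2=\big|1-|z_i|^2\big|\,\|p/(z-z_i)\|^2$. The conditional
variance of $p$ on the unit circle is at most $1$, so $\av{\chi^2}_t\leq1$. We have
$\big|1-|z_i|^2\big|=2|z_i|\sinh\tau$ and, using Eqs.\ (\ref{cond}) and (\ref{L2}),
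\begin{align}
\sum_{j=0}^{2d}|z_i|^{2j}&=|z_i|^{2d}\,\frac{\sinh M\tau}{\sinh\tau},\\
|p'(z_i)p^\#(z_i)|&=|z_i|^{d-1}\,
\frac{(1-e^{-2L})\sinh|t|}{2m\sinh^2\tau}\,|\xi\eta| .
\end{align}
Since $|z_i|\sinh M\tau\leq\sinh2|t|$, it follows that
\begin{equation}
\nu_i\leq\frac{2(\coth|t|)^{1/2}\,m\sinh\tau}{1-e^{-2L}}\,\frac{\chi}{|\xi\eta|}.
\end{equation}
H\"older's inequality with exponents $4,4,2$ shows that
$\langle|\xi|^{3/2}\chi^{1/2}|\eta|^{-1/2}\rangle_t\leq c$. Together with
Eqs.\ (\ref{L2}) and (\ref{L3}) and $m\sinh\tau\geq|t|$, this gives
\begin{equation}
L''\langle|\xi|^2\nu_i^{1/2}\rangle_t\leq c\min(|t|^{-3/4},|t|^{-3/2}).
\end{equation}
The right-hand side is integrable, so Eq.\ (\ref{KR}) yields
$\langle\sum_i\nu_i^{1/2}\rangle\leq cm$. This proves Eq.\ (\ref{neg}).

\subsection{The amplitude}

For the amplitude we improve Eq.\ (\ref{szego}) by means of
\begin{equation}
I(\vec A;\vec y')=I(\vec y;\vec y')-I(\vec y;\vec y'|\vec A).
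\label{chain}
\end{equation}
In the periodic model the last term is at least
$H(\vec\sigma|\vec A)-H(\vec\sigma|\vec A,\vec y')$. A least-squares fit to $\vec y'$
provides the function $\hat F=F+\epsilon(m/M)^{1/2}F_1$, where $F_1$ is an independent
copy of $F$. Knowing the pair $\{w_i,-\bar w_i\}$ from $\vec A$, we guess that the zero
is the point where $|\hat F|$ is smaller. By Eq.\ (\ref{cond}), an error requires
\begin{equation}
(1-e^{-2L})^{1/2}|\eta|\leq\epsilon\,(|\eta_1|+|\eta_2|),
\end{equation}
where $\eta_1,\eta_2$ are standard Gaussian variables independent of $F$. We bound the
indicator of this event by the square root of the ratio of the two sides. The integrand
in Eq.\ (\ref{KR}) is then at most $c\epsilon^{1/2}\min(|t|^{-1/2},t^{-2})$, so the
average fraction of errors is at most $c\epsilon^{1/2}$, uniformly in $d$. For small
$\epsilon$, Fano's inequality gives
$H(\vec\sigma|\vec A,\vec y')\leq d\,h_2(c\epsilon^{1/2})$.

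The quantity $I(\vec y;\vec y'|\vec A)=h(\vec y'|\vec A)-h(\epsilon\vec g)$ is subadditive
over blocks. On a fixed block it is upper semicontinuous in $K$, by
Eq.\ (\ref{chain}). The argument that led to Eq.\ (\ref{usc}) therefore shows that, for
any $n$ consecutive receivers of the infinite array,
\begin{equation}
\frac{I(\vec y;\vec y'|\vec A)}{n}\geq
\frac12\Big[\limsup_{d\to\infty}s_d-h_2(c\epsilon^{1/2})\Big].
\end{equation}
We insert this and Eq.\ (\ref{condh}) into Eqs.\ (\ref{split}) and (\ref{chain}), and let
first $\epsilon$ and then $\delta$ tend to zero. The result is the second inequality in
Eq.\ (\ref{upper}).

\section{Recovery of the field from its phases}
\label{appB}

Let $\psi(x)$ be the field along the line, with $k=1$ and $k\ell=\infty$. Its spectrum
is uniform on $[-1,1]$. Almost surely it is an entire function of exponential type at
most $1$, and by the Borel--Cantelli lemma it is $O(|x|^{1/8})$ on the real axis. Let
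$\psi_1$ and $\psi_2$ be two copies that are conditionally independent given the phases at
all the points $x=\pi\alpha/2$. It suffices to prove that $\psi_1=\psi_2$ almost surely.

The function $\Omega=\Imag(\bar\psi_1\psi_2)$ has spectrum in $[-2,2]$ and vanishes at
these points. With $\kappa=\Omega'(0)/2$, the function $[\Omega(x)-\kappa\sin2x]/x$ has the
same two properties and is square integrable. By the sampling theorem,
$\Omega=\kappa\sin2x$.

Take a nonnegative Schwartz function $\omega$ of unit integral, with spectrum in
$(-\delta,\delta)$ and $\delta<1$. Then
\begin{equation}
\kappa=\int(\bar\psi_1\psi_2-\psi_1\bar\psi_2)\,e^{-2ix}\omega(x)\,\mathrm dx .
\end{equation}
Only the frequencies of $\psi_1$ within $\delta$ of $\pm1$ contribute, and they carry
variance $\delta$. The Cauchy--Schwarz inequality gives $\av{|\kappa|}\leq2\delta^{1/2}$ for
every $\delta$. Hence $\kappa=0$, and by analytic continuation
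\begin{equation}
\overline{\psi_1(\bar x)}\,\psi_2(x)=\psi_1(x)\,\overline{\psi_2(\bar x)}
\end{equation}
for all complex $x$.

Almost surely $\psi$ has no real zeros. It also has no pair of conjugate zeros, by the
Kac--Rice formula, because the conditional variance $e^L-e^{-L}$ in Eq.\ (\ref{cond})
remains positive for $t\neq0$ when $e^L=\sinh t/t$. Thus $\psi_1$ and $\psi_2$ have the
same zeros, with multiplicities, and their ratio is real on the real axis. Hadamard's
factorization theorem gives $\psi_2=\kappa_1e^{\kappa_2x}\psi_1$ with real $\kappa_1$ and
$\kappa_2$. By ergodicity both fields have mean intensity $1$ on the positive half-line,
which forces $\kappa_2=0$ and $|\kappa_1|=1$. Their measured phases agree, so $\kappa_1=1$.

\end{document}
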